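# Internalization of Externalities from Attack Logs: Cascades on Unknown Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** To price the contagion that an agent passes on, a regulator would seem to need the dependence graph or the agents' security investments. We show that the agent's own log of blocked attacks is enough. Our setting is a percolation model of multi-hop cascades with undirected links, Poisson direct attacks at a common rate, and a common loss function.

We first give a payment, computed only from the log, the attack rate and the loss function, that makes social cost an exact potential on every network. We then bound the cost of *all* Nash equilibria when breach probabilities are log-convex. With additive losses and bounded expected degrees, every equilibrium exceeds the optimum of a fully informed planner by at most a constant times the expected number of short cycles. An analogous bound holds on graphs of bounded degree when only the first infection is costly, provided that the loss is large and the attack rate is at most one. In both cases the equilibrium is unique and optimal at large girth, and on random graphs with bounded degrees its expected *total* excess cost stays bounded as the network grows. Finally, we prove that log-convexity is necessary for the additive guarantee under any symmetric payment rule that cannot observe investments.

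## I. Introduction

In interdependent security (IDS), an agent that protects itself also protects others, and it is not rewarded for doing so [2]. The textbook remedy is to add this externality to the agent's objective. The difficulty is to measure it. It depends on paths of arbitrary length in a graph that the regulator does not know, and on investments that the regulator does not see.

La [1] proposed to infer the harm an agent *causes* from the attacks it *receives*. In his population game, the risk from a neighbor is a given function of the average vulnerability of neighbors. A penalty proportional to an agent's losses from indirect attacks then implements the best degree-based policy, under a monotonicity condition. The regulator must know the elasticity of the risk function, and the cascade itself is not modeled. Two examples show what changes when it is.

***E1.*** *A supply chain:* Suppose that $n$ vulnerable firms form a path and that every infection travels its whole length. All firms suffer the same loss. The firm in the middle, however, could halve every outbreak, while a firm near the end could do little. Own losses and degree therefore do not determine the externality.

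***E2.*** *A mail gateway:* A firm blocks three malware strains from its suppliers and two different strains from its customers. Had the firm been vulnerable, each side would have received the strains of the other. Moreover, the number of strains coming from a side estimates how many agents are exposed there. Thus the log reveals both what was stopped and how many agents were shielded.

We turn the second observation into a payment rule and analyze its equilibria. Our contributions are as follows.

1. On every undirected network, the rule aligns each agent's cost exactly with social cost. It requires Poisson attacks with a known common rate and a known common loss function. It uses nothing else about the network, the security technologies or the investments (Section V-A).
2. Social cost can have inefficient local minimizers. For log-convex breach probabilities, we show that the damage they cause is at most proportional to the number of short cycles. This holds for additive losses with bounded expected degrees, and for large one-time losses with bounded degrees and attack rate at most one (Sections V-B and V-C).
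3. With additive losses, no symmetric rule that is blind to investments has this guarantee without log-convexity. We also exhibit random graphs on which every equilibrium under our rule beats the best degree-based policy by an arbitrarily large factor (Section VI).

The model has limits. Agents are risk neutral, logs are assumed to be trustworthy, and the payments are subsidies that must be financed. The constants in our bounds are independent of the network size, but they are large.

Section II discusses earlier studies. Sections III and IV give the model and preliminary lemmas, and Sections V and VI state the results. Section VII contains numerical examples, and Section VIII concludes. Proofs are in the appendices.

## II. Related Literature

Aspnes et al. [4] introduced an inoculation game whose total loss is proportional to a sum of squared cluster sizes. They showed that its price of anarchy can be linear in the number of agents. Lelarge and Bolot [5] and La [3] studied security games with cascades on tree-like networks, and Lelarge [6] showed that coordination failures can lead to very inefficient equilibria.

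The closest model to ours is that of Acemoglu et al. [7]. They separate an agent's own effect from its externality. They also prove under-investment on symmetric or locally tree-like networks, under a strengthened convexity condition that plays the role of our log-convexity. Our question is how to measure and correct the externality when the network is unknown.

Naghizadeh and Liu [8], [9] implement the optimum through mechanisms in which agents send messages, assuming convex risks. They show that efficiency, voluntary participation and budget balance are in general incompatible [9]. Gudmundsson et al. [10] obtain efficient hidden investments on a chain, with liabilities computed from commonly known technologies. Zhang et al. [11] learn optimal prices in a linear-quadratic network game by polling agents. Our rule needs no reports about technologies or the network, and we do not assume that risks are convex.

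For a central planner, Preciado et al. [12] use convexity in logarithmic variables, as we do. Mai et al. [13] give a convex relaxation for a mean-field epidemic model that is exact when infection costs are large. The threshold in Theorem 3 has a similar meaning, but it concerns all equilibria of an exact stochastic cascade.

Several ingredients are classical. Paying an agent its marginal contribution follows Groves [14] and produces a potential game [15]. Our estimator uses the Poisson identity behind the methods of Good and Turing [16] and Robbins [17]. The square in (5) below is analogous to the one in the key-player formula of Ballester et al. [18]. From percolation theory we use the tree-graph bound [19], the BK inequality [20] and a second-order form of Russo's formula [21]. One step in Appendix D is an inhomogeneous tree version of an inequality of Aizenman and Barsky [22].

## III. Model and Problem Formulation

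Let $V$ be a set of $n$ agents, also called nodes. All random variables introduced in i–iii are independent.

**i. Links –** The link between distinct nodes $u$ and $v$ is *live* with probability $\beta_{uv}=\beta_{vu}$. The *dependence graph* $G$ consists of the links with $\beta_{uv}>0$.

**ii. Actions –** Agent $v$ chooses an investment $a_v\ge0$ before anything is realized. It is then *vulnerable* with probability $p_v=p_v(a_v)$ and *secure* otherwise. The states of links and nodes last for the whole period.

**iii. Attacks –** Each node receives a Poisson number of *direct* attacks with mean $\tau>0$, and each attack carries its own strain. A *cluster* is a connected component of the graph of vulnerable nodes and live links. We write $C_v$ for the cluster of $v$, which is empty if $v$ is secure. A strain launched at a vulnerable node infects its cluster and is sent over every live link leaving the cluster. Secure nodes block everything they receive.

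**iv. Costs –** A node infected by $k$ strains loses $\ell(k)$, where $\ell$ is nondecreasing, $\ell(0)=0$ and $\ell(k)=O(k)$. The expected total loss of a cluster of size $c$ is
$$\Psi(c)=c\,\mathbb E\,\ell(\mathrm{Poisson}(\tau c)).$$
Two cases are of particular interest, each with a parameter $L>0$.

- *Additive losses:* $\ell(k)=Lk$, as in [1]. Then $\Psi(c)=\lambda c^2$, where $\lambda:=L\tau$.
- *One-time losses:* $\ell(k)=L\,\mathbf 1\{k\ge1\}$, as in [2], [5]. Then $\Psi(c)=L(c-\psi(c))$, where $\psi(c):=ce^{-\tau c}$.

The expected total loss and the *social cost* are
$$\Lambda=\mathbb E\sum_{\text{clusters }C}\Psi(|C|),\qquad \Phi(\mathbf a)=\sum_v a_v+\Lambda .$$
Let $\Phi^\star$ be the infimum of $\Phi$ over all investment profiles. This benchmark lets the planner know every parameter and treat each agent separately.

Theorem 1 holds for arbitrary breach functions $p_v$. The efficiency bounds use the following assumption.

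**Assumption 1.** Every $p_v$ belongs to a fixed finite family $\mathcal P$ of functions $p:[0,\infty)\to(0,1]$ that are continuously differentiable, log-convex and strictly decreasing to zero.

Log-convexity arises when an agent combines independent security measures [6], [23]. Examples are $e^{-a}$ and the functions $(1+a)^{-\zeta}$ used in [1]. Under Assumption 1, $\Phi$ is continuous and coercive, so a social optimum exists.

## IV. Preliminaries

The *pieces* at $v$ are those clusters of the network without $v$ that have a live link to $v$. Let $c_1,c_2,\dots$ be their sizes, and put $c=1+\sum_ic_i$. Define
$$\chi_v=\mathbb E\,c,\qquad o_v=\mathbb E\,\frac{\Psi(c)}{c},\qquad r_v=\mathbb E\Big[\Psi(c)-\sum_i\Psi(c_i)\Big].$$
None of these depends on $a_v$. When $v$ is vulnerable, $o_v$ is its own expected loss and $r_v-o_v$ is its externality. Since $\Psi(c)/c$ is nondecreasing,
$$0\le \Psi(c)/c\le\Psi(c)-\sum_i\Psi(c_i)\le\Psi(c).\tag{1}$$
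For $W\subseteq V$, let $\Lambda_W$ and $r_v^W$ denote the corresponding quantities in the subnetwork induced on $W$. Conditioning on the state of $v\in W$ gives
$$\Lambda_W=\Lambda_{W\setminus v}+p_vr_v^W.\tag{2}$$
We often use the variables $\theta_v=-\log p_v\ge0$, in which $\partial\Lambda_W/\partial\theta_v=-p_vr^W_v$.

**Lemma 1.** *Let $p\in\mathcal P$ and $r\ge0$. The function $a+rp(a)$ has a unique minimizer $a\ge0$, and the following hold.*

*(i) $a\le r$.*

*(ii) For each $\delta>0$ there is $r_0(\delta)>0$, depending only on $\delta$ and $\mathcal P$, such that $r>r_0(\delta)$ implies $p(a)\le\delta$.*

*(iii) $a'-a\ge rp(a)\log\big(p(a)/p(a')\big)$ for every $a'\ge0$.*

**Lemma 2.** *If $\chi_u\le M$ for all $u$, then $\mathbb E|C_v|^k\le(2k-3)!!\,p_vM^{2k-1}$ for all $v$ and $k\ge2$.*

All paths are self-avoiding. A path is *open* if its links are live and its nodes, except possibly the first, are vulnerable. Let $Z_k(v)$ be the expected number of open paths with $k$ links starting at $v$, and let $Z(v)=\sum_{k\ge0}Z_k(v)$. Then $\chi_v\le Z(v)$. Both $Z(v)$ and $p_vZ(v)^2$ are nonnegative combinations of exponentials of linear functions of $\theta$, so they are convex in $\theta$.

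**Lemma 3.** *If $R\ge2M^2$ is an integer and $\sum_{k\le R}Z_k(v)\le M$ for all $v$, then $Z(v)\le2M$ for all $v$.*

Let $I$ be an increasing $\{0,1\}$-valued function of the set $\omega$ of vulnerable nodes. It may also depend on the links and attacks. Call $v$ *pivotal* if $I(\omega)=1$ and $I(\omega\setminus v)=0$. Call a pair $\{u,v\}$ *redundant* if $I(\omega\setminus u)=I(\omega\setminus v)=1$ and $I(\omega\setminus\{u,v\})=0$.

**Lemma 4.** *For every $\xi\in\mathbb R^V$,*
$$\xi^{T}\big(\nabla^2_\theta\,\mathbb EI\big)\xi=\mathbb E\Big(\sum_{v\text{ pivotal}}\xi_v\Big)^2-2\,\mathbb E\sum_{\{u,v\}\text{ redundant}}\xi_u\xi_v .$$

**Proof:** Lemmas 1–4 are proved in Appendix A. ∎

## V. Main Results: Internalization of Externalities

### A. A payment based on blocked attacks

Suppose that $v$ is secure. Its *log* records its direct attacks and the strains that arrived on each of its links. Strains launched in the same piece arrive on the same set of links, while strains from different pieces arrive on disjoint sets. The log therefore divides the indirect attacks into groups, one for each piece that was attacked.

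Let $K_1,K_2,\dots$ be the numbers of strains in these groups. Let $K$ be the total number of strains in the log, including direct attacks. The regulator pays a secure agent
$$T_v=\frac1\tau\sum_iK_i\,\big[\ell(K-1)-\ell(K_i-1)\big]\ \ge\ 0,\tag{3}$$
and pays a vulnerable agent nothing. In the *modified game*, agent $v$ minimizes $J_v$, its investment plus its expected loss minus its expected payment.

**Theorem 1.** *For every network, every loss function $\ell$ as in Section III and arbitrary breach functions,*
$$J_v=a_v+p_vr_v-(r_v-o_v).\tag{4}$$
*Hence $J_v-\Phi$ does not depend on $a_v$. The pure-strategy Nash equilibria (NEs) of the modified game are exactly the profiles at which no single agent can lower social cost. In particular, every social optimum is an NE.*

**Proof:** See Appendix B. ∎

For additive losses, (3) becomes $T_v=(L/\tau)\sum_iK_i(K-K_i)$. The agent is paid for *pairs* of attacks that reach it from different sides. For one-time losses, it receives $L/\tau$ for each group that consists of a single strain, provided that $K\ge2$. As in Good–Turing estimation, the groups seen once estimate how many agents lie in pieces that were not attacked at all.

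If $G$ is a forest and losses are additive, the pieces reached through different links are independent. Writing $e_{uv}$ for the mean number of strains that a secure $v$ receives from $u$, we obtain
$$o_v=L\Big(\tau+\sum_ue_{uv}\Big),\qquad r_v=\frac L\tau\Big[\Big(\tau+\sum_ue_{uv}\Big)^2-\sum_ue_{uv}^2\Big].\tag{5}$$
The private loss is linear in risk exposure, whereas the social loss is quadratic.

### B. Efficiency of all equilibria

Theorem 1 does not exclude inefficient equilibria, and Section VII shows that they exist. We now bound their cost. Under Assumption 1, best responses are unique by (4) and Lemma 1, so every NE is pure.

Let $N_g$ be the expected number of cycles of length at most $g$ whose links are all live. Let $N_g(v)$ be the expected number of such cycles through $v$.

**Theorem 2.** *Suppose that Assumption 1 holds, losses are additive, and $\sum_u\beta_{uv}\le\Delta$ for all $v$. There are positive constants $g$, $\eta$ and $A$, depending only on $\Delta$, $\lambda$ and $\mathcal P$, such that every NE $\mathbf a$ of the modified game satisfies*
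$$\Phi(\mathbf a)-\Phi^\star\le A\,N_g .$$
*If $N_g(v)\le\eta$ for all $v$, the NE is unique and is the unique social optimum.*

The intuition is that an agent exposed to large clusters invests heavily, so clusters are small at every NE. Away from short cycles, this confines all NEs to one convex set in the variables $\theta$. By Lemma 4, convexity of $\Lambda$ can fail only through redundant pairs. With additive losses, such a pair must lie on a cycle.

One-time losses are harder. Two routes of infection are redundant even on a tree, and an agent's own loss no longer grows in proportion to its cluster. Nevertheless, a similar conclusion holds. Let $\bar N_g$ be the number of cycles of length at most $g$ in $G$.

**Theorem 3.** *Suppose that Assumption 1 holds, losses are one-time, and $G$ has maximum degree at most $\Delta$. There is $L_0$, depending only on $\Delta$ and $\mathcal P$, with the following property. For every $L\ge L_0$ and $\tau\in(0,1]$, there are $g$ and $A$, depending only on $\Delta$, $\mathcal P$, $L$ and $\tau$, such that every NE $\mathbf a$ of the modified game satisfies*
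$$\Phi(\mathbf a)-\Phi^\star\le A\,\bar N_g .$$
*If $\bar N_g=0$, the NE is unique and is the unique social optimum.*

**Proof:** Theorems 2 and 3 are proved in Appendices C and D. ∎

The threshold $L_0$ does not depend on $\tau$, so Theorem 3 covers arbitrarily rare attacks. Neither theorem assumes that the unprotected network is below its epidemic threshold.

### C. Large networks

**Corollary 1.** *(a) Let $G$ be a uniformly random simple graph with prescribed degrees in $\{1,\dots,\Delta\}$. Under the hypotheses of Theorem 2 or Theorem 3, the expected value of $\Phi-\Phi^\star$ at the worst NE is bounded by a constant independent of $n$. The expected price of anarchy is $1+O(1/n)$.*

*(b) Under the hypotheses of Theorem 2, there is $\beta_0>0$, depending only on $\Delta$, $\lambda$ and $\mathcal P$, such that the NE is unique and optimal whenever all $\beta_{uv}\le\beta_0$.*

**Proof:** See Appendix E. ∎

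Part (b) places no restriction on the cycles of $G$. For large $n$, it covers live links drawn from the Chung–Lu model, $\beta_{uv}=\beta d_ud_v/\sum_wd_w$, with $\beta\le1$ and weights $d_v\in[1,\Delta]$.

## VI. Effects of the Breach Function and of Network Position

The model of [1] requires only that the breach function be strictly convex. For cascades this is not enough, even for a much better informed regulator.

An *outcome-based rule* is any system of integrable payments that depend on the model parameters and on the realized node states, links and attacks, but not on investments. It is *symmetric* if relabeling an outcome by an automorphism of the network relabels the payments in the same way. Rule (3) is an example.

**Theorem 4.** *Let all agents have the same breach function $p:[0,\infty)\to(0,1]$, which is continuous, strictly convex and decreasing to zero, but not log-convex. There are $d,\lambda,\kappa>0$ with the following property. Consider additive losses with $L\tau=\lambda$ on the complete bipartite graph with $N$ nodes per side and link probabilities $d/N$. For all large $N$, every symmetric outcome-based rule has an NE with $\Phi\ge\Phi^\star+\kappa N$.*

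**Proof:** See Appendix F. ∎

For large $N$, these networks fall under Corollary 1(b). Thus, among continuously differentiable, strictly convex breach functions that decrease to zero, log-convexity characterizes when that guarantee can be achieved by a symmetric outcome-based rule.

Next, we compare our equilibria with degree-based policies, the class to which the planner of [1] is restricted.

**Theorem 5.** *Let $p(a)=e^{-a}$, let losses be additive, and let every link of $G$ be live. For every $F>0$, there are $\lambda>0$ and a degree distribution on $\{1,3\}$ with the following property. On the uniformly random graph with this limiting degree distribution, with probability tending to one, every profile that depends only on degrees costs more than $F$ times as much as the worst NE of the modified game.*

**Proof:** See Appendix G. ∎

## VII. Numerical Examples

Two examples show that the remaining conditions cannot simply be dropped. In both, $p(a)=e^{-a}$ and every link is live. Zero investment is then a best response exactly when $r_v\le1$.

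*Short cycles.* Take additive losses on disjoint cycles of length $N$, with $\lambda=1/(2N)$. At $\mathbf a=\mathbf 0$ we have $r_v=\lambda(2N-1)<1$, so this profile is an NE. It costs $1/2$ per agent.

The common investment $a=N^{-1/2}$ gives $\chi_v\le2/(1-e^{-a})\le4/a$. It therefore costs at most $a+4\lambda/a=3/\sqrt N$ per agent, and the price of anarchy is at least $\sqrt N/6$. For $N>36$, the excess cost grows linearly with the number of cycles, as in the bound of Theorem 2.

*Small one-time losses.* Take $L=0.9$ and $\tau=0.01$ on a large 2-connected cubic graph, whose girth can be arbitrarily large. At $\mathbf a=\mathbf 0$ we have $r_v=L(1-\psi(n)+\psi(n-1))<1$ for large $n$. This NE costs almost $0.9$ per agent.

The common investment $0.8$ gives $\chi_v\le1+3p/(1-2p)<14.4$. It costs at most $0.8+L\tau p\chi_v<0.86$ per agent. Hence Theorem 3 needs a lower bound on $L$.

## VIII. Conclusions

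On an undirected network with a common attack rate and loss function, the attacks that an agent blocks give an unbiased measurement of the protection it provides. Paying this amount makes social cost the potential of the game. With log-convex breach probabilities, and under the degree and loss conditions of Theorems 2 and 3, the remaining inefficiency is controlled by the number of short cycles. We have not treated unbounded expected degrees, manipulated logs or attackers who choose their targets strategically.

## Appendix A: Proofs of Lemmas 1–4

*Lemma 1.* A strictly decreasing log-convex function is strictly convex. This gives uniqueness for $r>0$, and the case $r=0$ is trivial. Comparison with zero investment gives (i).

For (ii), choose $a_0>0$ with $p(a_0)\le\delta/2$ for all $p\in\mathcal P$. Then $rp(a)\le a_0+r\delta/2$, so $r_0=2a_0/\delta$ works.

For (iii), first-order optimality and convexity of $\log p$ give
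$$a'-a\ge-r\dot p(a)(a'-a)\ge rp(a)\big(\log p(a)-\log p(a')\big).$$

*Lemma 2.* We recall the argument of [19]. Write $x\to y$ if there is an open path from $x$ to $y$, so that $\sum_y\mathbb P(x\to y)=\chi_x\le M$.

Suppose $t_1,\dots,t_k\in C_v$. Take a minimal tree in $C_v$ joining them to $v$, and orient it away from $v$. It splits into $2k-1$ open paths, some possibly trivial, arranged as one of the $(2k-3)!!$ rooted binary trees with $k$ labeled leaves. These paths use disjoint sets of link and node variables, and none uses the state of $v$.

The BK inequality [20] states that, for independent binary variables, the probability that increasing events occur on disjoint sets of variables is at most the product of their probabilities. Apply it and sum over the endpoints of the paths, starting at the leaves. Each path contributes at most $M$, and the state of $v$ contributes $p_v$.

*Lemma 3.* Let $Z_j(v,w)$ be the part of $Z_j(v)$ due to paths ending at $w$. Splitting a path gives $Z_{j+k}(v)\le\sum_wZ_j(v,w)Z_k(w)$. Summing over $j+k=R$ yields $(R+1)Z_R(v)\le M^2$, so $Z_R(v)\le1/2$. Splitting the longer paths after $R$ links now gives $Z(v)\le M+\frac12\max_wZ(w)$. The maximum is finite, so it is at most $2M$.

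*Lemma 4.* Put $D_vf(\omega)=f(\omega)-f(\omega\setminus v)$. Then $\partial_{\theta_v}\mathbb Ef=-\mathbb ED_vf$, so the Hessian has entries $\mathbb ED_uD_vI$. For $u=v$, the integrand is the indicator that $v$ is pivotal. For $u\ne v$, it is
$$I(\omega)-I(\omega\setminus u)-I(\omega\setminus v)+I(\omega\setminus\{u,v\}).$$
By monotonicity, this equals $1$ if both nodes are pivotal, $-1$ if the pair is redundant, and $0$ otherwise. ∎

## Appendix B: Proof of Theorem 1

Condition on the links and node states, with $v$ secure. Let $K_i$ now count the strains launched in piece $i$, and let a term of (3) with $K_i=0$ be zero. The $K_i$ are independent Poisson variables with means $\tau c_i$. The total $K$ is their sum plus an independent Poisson variable with mean $\tau$.

A Poisson variable $X$ with mean $\mu$ satisfies $\mathbb E[Xf(X)]=\mu\,\mathbb Ef(X+1)$. Applying this to $K_i$ gives
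$$\frac1\tau\mathbb E\Big[K_i\big(\ell(K-1)-\ell(K_i-1)\big)\Big]=c_i\,\mathbb E\big[\ell(K)-\ell(K_i)\big]=c_i\frac{\Psi(c)}c-\Psi(c_i).$$
Sum over $i$ and use $\sum_ic_i=c-1$. The pieces are independent of the state of $v$, so $\mathbb ET_v=(1-p_v)(r_v-o_v)$. Substituting in $J_v=a_v+p_vo_v-\mathbb ET_v$ gives (4). The other claims follow from (2). ∎

## Appendix C: Proof of Theorem 2

The following comparison is also used for Theorem 3.

**Lemma 5.** *Let Assumption 1 hold, and let $V$ be the disjoint union of $W$ and $B$. Suppose that at every NE, $r_v\le\bar r$ for all $v$ and $(\theta_v)_{v\in W}$ lies in a fixed convex set $\Omega$. Suppose also that $\nabla^2_\theta\Lambda_W$ is positive definite on $\Omega$. Then, at every NE,*
$$\Phi(\mathbf a)-\Phi^\star\le\bar r|B|+(\Lambda-\Lambda_W)+\bar\theta\sum_{v\in W}p_v|r_v-r_v^W|,\tag{6}$$
*where $\bar\theta=\max_{p\in\mathcal P}(-\log p(\bar r))$. If $B$ is empty, the NE is unique and is the unique social optimum.*

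**Proof:** Let $\mathbf a$ and $\mathbf a'$ be NEs. By Lemma 1(i), their investments are at most $\bar r$, and $\theta_v,\theta'_v\in[0,\bar\theta]$. We use $\Lambda\ge\Lambda_W$, then Lemma 1(iii) and convexity on $\Omega$:
$$\Phi(\mathbf a')\ge\sum_{v\in W}a_v'+\Lambda_W(\theta')\ge\sum_{v\in W}a_v+\Lambda_W(\theta)+\sum_{v\in W}p_v(r_v-r_v^W)(\theta_v'-\theta_v).$$
Here $p_v$, $r_v$ and $r_v^W$ are evaluated at $\mathbf a$. Taking $\mathbf a'$ to be a social optimum, which is an NE by Theorem 1, gives (6).

If $B$ is empty and $\mathbf a'\ne\mathbf a$, the second inequality is strict and gives $\Phi(\mathbf a')>\Phi(\mathbf a)$. Exchanging the two profiles gives a contradiction. ∎

**Step 1: Clusters are small at every NE.** Let $r_0=r_0(1/(2\Delta))$ and $\chi^*=\max_v\chi_v$. By (1), $r_u\ge\lambda\chi_u$. Thus each node $u$ has $\chi_u\le r_0/\lambda$ or $p_u\le1/(2\Delta)$. Decomposing by the first link of a path gives
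$$\chi_v\le1+\sum_u\beta_{uv}p_u\chi_u\le1+\Delta r_0/\lambda+\chi^*/2 .$$
Hence $\chi^*\le M_0:=2+2\Delta r_0/\lambda$.

Set $M=M_0+1$, $R=\lceil2M^2\rceil$ and $g=\lceil60(2M)^7\rceil$, so that $g\ge2R$. Put $H=\sum_{k=0}^R\Delta^k$ and
$$\eta=\min\Big\{\frac1{4g^3},\ \frac1{4RH^2}\Big\}.$$
Let $B=\{v:N_g(v)>\eta\}$ and $W=V\setminus B$. Then $|B|\le gN_g/\eta$. Steps 2 and 3 take place in the subnetwork on $W$.

**Step 2: A convex set contains all NEs.** Fix an NE and a node $v\in W$. Consider the open paths from $v$ with at most $R$ links. The expected number of those that do not share their endpoint with another such path is at most $\chi_v\le M_0$.

Suppose that $\gamma$ shares its endpoint with another such path $\gamma'$. Some segment of $\gamma'$ joins two distinct nodes $x,y$ of $\gamma$ and has no link or inner node on $\gamma$. Together with the part of $\gamma$ between $x$ and $y$, it forms a live cycle of length at most $2R$.

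This configuration is specified by a path from $v$ to $x$, a cycle through $x$, one of at most $4R$ arcs of the cycle starting at $x$, and a path from the end $y$ of that arc. The cycle and the two paths have no link in common. Their expected number is therefore at most $H\cdot\eta\cdot4R\cdot H\le1$.

It follows that $\sum_{k\le R}Z_k(v)\le M$. By Lemma 3, every NE restricts to a point of the convex set
$$\Omega=\{\theta\in[0,\infty)^W:\ Z(v)\le2M\text{ for all }v\in W\}.$$

**Step 3: The Hessian is positive definite on $\Omega$.** We have $\Lambda_W=\lambda\sum_{s,t}\mathbb P(t\in C_s)$. Apply Lemma 4 to each term. The terms with $s=t$ contribute $\lambda\sum_vp_v\xi_v^2$, and we discard the other squares.

If $\{u,v\}$ is redundant for the event $t\in C_s$, then deleting both nodes leaves $s$ and $t$ in different clusters. Each of $u$ and $v$ has a live link to both of these clusters. So $u$ and $v$ lie on a cycle of $C_v$. For a given $v$, there are at most $|C_v|^3$ choices of $(s,t,u)$. Using $2\xi_u\xi_v\le\xi_u^2+\xi_v^2$, the subtracted terms total at most
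$$\lambda\sum_v\xi_v^2\,\mathbb E\big[|C_v|^3;\ v\text{ lies on a cycle of }C_v\big].$$
Split the expectation according to whether $|C_v|\le g$. By Lemma 2, it is at most
$$p_vg^3\eta+\mathbb E|C_v|^4/g\le p_v\big(1/4+15(2M)^7/g\big)\le p_v/2 .$$
The Hessian form is thus at least $\frac\lambda2\sum_vp_v\xi_v^2$.

**Step 4: The effect of $B$.** We return to the full network at an NE. Step 1 and Lemma 2 give $r_v\le\bar r:=\lambda M_0^3$ and
$$\Lambda-\Lambda_W\le\lambda\sum_{b\in B}\mathbb E|C_b|^2\le\lambda M_0^3|B|.$$
If $v$ is vulnerable, the quantities averaged in $r_v$ and $r_v^W$ agree unless $C_v$ meets $B$. By (1), both lie in $[0,\lambda|C_v|^2]$. Hence
$$\sum_{v\in W}p_v|r_v-r_v^W|\le\lambda\sum_{b\in B}\mathbb E|C_b|^3\le3\lambda M_0^5|B| .$$
Lemma 5 and $|B|\le gN_g/\eta$ prove both claims. ∎

## Appendix D: Proof of Theorem 3

We may assume $\Delta\ge2$. Fix
$$\varepsilon=\frac1{8\Delta},\qquad\delta=\frac\varepsilon4,\qquad r_0=r_0(\delta),\qquad L_0=2^{17}\Delta^5r_0,\qquad\rho=\frac{r_0}L\le\frac1{2^{17}\Delta^5}.$$
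By Lemma 1(ii), at every NE each node satisfies
$$p_u\le\delta\quad\text{or}\quad r_u\le\rho L.\tag{7}$$
For one-time losses,
$$\frac{r_u}L=\mathbb E\Big[1-\psi(c)+\sum_i\psi(c_i)\Big]=\mathbb E\Big[1-e^{-\tau c}+\sum_i\psi(c_i)\Big(1-e^{-\tau(1+\sum_{j\ne i}c_j)}\Big)\Big].\tag{8}$$
With $\psi(\infty)=0$, this formula also defines $r_u$ on an infinite tree.

**Lemma 6.** *Let $\tau\le2\rho$. Consider a finite or infinite tree of maximum degree at most $\Delta$, with arbitrary $p_u,\beta_{uv}\in[0,1]$. If (7) holds at every node, then $\tau\chi_v^2\le\varepsilon/16$ for all $v$.*

**Proof:** Attach to each leaf an infinite ray with $p=\beta=0$, so that every walk can be continued. For neighbors $u,v$, let $D_{uv}$ be the piece at $v$ that contains $u$, or the empty set if there is none. Define
$$m_{uv}=1-\mathbb Ee^{-\tau|D_{uv}|},\qquad y_{uv}=\mathbb E\psi(|D_{uv}|),\qquad q_{uv}=e^{-\tau}\prod_w(1-m_{wu}).$$
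Here and below, $w$ ranges over the neighbors of $u$ other than $v$. Thus $m_{uv}$ is the probability that $D_{uv}$ contains a directly attacked node, and $1-q_{uv}$ is the probability that $u$ is attacked other than through $v$. Independence of the branches and (8) give
$$m_{uv}=\beta_{uv}p_u(1-q_{uv}),\qquad 1-q_{uv}\le\tau+\sum_wm_{wu},\tag{9}$$
$$y_{uv}\ge\beta_{uv}p_uq_{uv}\Big(1+\sum_wy_{wu}\Big),\qquad \tau y_{uv}\le m_{uv},\tag{10}$$
$$r_u/L\ge(1-q_{uv})(1+y_{vu}).\tag{11}$$
Let $m^*=\sup m_{uv}$ and $s=\tau+\Delta m^*$. By (7), (9) and (11), $m^*\le\max\{\rho,\delta s\}$. Since $\delta s\le\rho/2+m^*/4$, we get $m^*\le\rho$ and $s\le1/2$.

*(a) We show that $m_{uv}\le\alpha y_{uv}$, where $\alpha=\tau+2s^2$.* Let $\kappa$ be the least constant with $m_{uv}\le\kappa y_{uv}$ for all neighbors $u,v$. Since $q_{uv}\ge1/2$, we have $\kappa\le1$.

Suppose $\kappa>\alpha$, and put $x=\sum_wm_{wu}\le1$. By (9) and the inequality $z/(1-z)\le z+2z^2$ on $[0,1/2]$, we have $(1-q_{uv})/q_{uv}\le\alpha+x$. By (10), $y_{uv}\ge\beta_{uv}p_uq_{uv}(1+x/\kappa)$. Therefore
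$$m_{uv}\le\kappa\,\frac{\alpha+x}{\kappa+x}\,y_{uv}\le\kappa\,\frac{\alpha+1}{\kappa+1}\,y_{uv},$$
which contradicts the minimality of $\kappa$.

*(b) We show that $s^2\le240\Delta^4\rho\tau$.* If $m^*<5\tau$, this follows from $s\le6\Delta\tau$ and $\tau\le2\rho$. Assume then that $m^*\ge5\tau$. We look for a node that is attacked from two sides with comparable probabilities.

Build a path $v_0,v_1,\dots$ and write $m_k=m_{v_kv_{k-1}}$. Start with $m_1\ge0.9m^*$. At each step, choose the neighbor $v_{k+1}\ne v_{k-1}$ of $v_k$ that maximizes $m_{k+1}$. Put $\pi_k=\prod_{i=1}^k\beta_{v_iv_{i-1}}p_{v_i}$.

Let $\sigma_k$ be the probability that at least one of $v_1,\dots,v_k$ is attacked directly or from a piece off the path. This event is independent of the states of the nodes and links of the path. Consequently,
$$m_1\le\sigma_k+\pi_km_{k+1},\qquad 1-q_{v_kv_{k+1}}\ge\pi_k\sigma_k .$$
Since $\sigma_0=0$ and $\sigma_k\ge1-e^{-\tau k}$, there is a first $k\ge1$ with $\sigma_k\ge m^*/2$. For this $k$,
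$$0.4m^*\le\pi_{k-1}m_k\le\pi_k(\tau+\Delta m_{k+1}).$$
As $\tau\le0.2m^*$, this yields $\pi_k\ge1/(3\Delta)$ and $m_{k+1}\ge m^*/(5\Delta)$. In particular, $p_{v_k}>\delta$. Now (7), (11) and (a) give
$$\rho\ge\frac{\pi_k\sigma_km_{k+1}}{\alpha}\ge\frac{(m^*)^2}{30\Delta^2\alpha}.$$
Since $s\le2\Delta m^*$, we obtain $s^2\le120\Delta^4\rho(\tau+2s^2)$. The claim follows because $240\Delta^4\rho\le1/2$.

*(c) We bound $\chi_v$.* By (10), $1+\sum_wy_{wu}\le s/\tau$. Also $q_{uv}\ge1-s$, and $s^2/\tau\le1/2$ by (b). Hence
$$2y_{uv}\ge\beta_{uv}p_u\Big(1+\sum_w2y_{wu}\Big).$$
Iterating gives $2y_{uv}\ge\mathbb E|D_{uv}|$. Thus $\chi_v\le1+2\sum_uy_{uv}\le2s/\tau$, and $\tau\chi_v^2\le960\Delta^4\rho\le\varepsilon/16$. ∎

We now prove the theorem. For an integer $h$ chosen below, let $W$ be the set of nodes whose ball of radius $h$ induces a tree in $G$. Put $B=V\setminus W$ and $g=2h+1$. Each node of $B$ is within distance $h$ of a cycle of length at most $g$, so $|B|\le g\Delta^{h+1}\bar N_g$.

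**Step 1: A convex set contains all NEs.** We find $M$ such that, for all sufficiently large $h$, every NE restricts to a point of
$$\Omega=\{\theta\in[0,\infty)^W:\ Z(v)\le2M\text{ and }\tau p_vZ(v)^2\le\varepsilon\text{ for all }v\in W\}.$$
Here $Z$ is computed in the subnetwork on $W$.

If $1-e^{-\tau}>\rho$, then (7) and (8) give $p_v\le\delta$ for all $v$. Hence $Z(v)\le\sum_k(\Delta\delta)^k\le2$, and $M=1$ works because $\tau\le1$.

Otherwise $\tau\le2\rho$. Put $M=\frac12\sqrt{\varepsilon/\tau}$ and $R=\lceil2M^2\rceil$. We claim that for large $h$, uniformly over networks and NEs, $\sum_{k\le R}Z_k(v)\le M$ for every $v\in W$, even when paths are counted in the full network.

If the claim fails, there are counterexamples with $h\to\infty$. Along a subsequence, their balls around $v$, labeled by the $p_u$ and $\beta_{uw}$, converge to those of a labeled rooted tree.

Each $r_u$ converges as well. Indeed, if the ball of radius $k+1$ around $u$ induces a tree, it determines the pieces at $u$ that have at most $k$ nodes. Computing the first expression in (8) inside this ball therefore changes it by at most $2(\Delta+1)\sup_{c>k}\psi(c)$, which tends to zero as $k\to\infty$.

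The limiting tree thus satisfies (7). Lemma 6 gives $Z(v)=\chi_v\le M/2$ on that tree, whereas $\sum_{k\le R}Z_k(v)\ge M$ by continuity. This contradiction proves the claim. Lemma 3, applied on $W$, gives $Z(v)\le2M=\sqrt{\varepsilon/\tau}$, as required.

We fix such an $h$, also requiring $h>8(2M)^5/\tau$.

**Step 2: The Hessian is positive definite on $\Omega$.** We work in the subnetwork on $W$, where $\Lambda_W/L=\sum_t\mathbb P(t\text{ is infected})$. Let $S_t$ be the sum of $\xi_v$ over the nodes that are pivotal for the infection of $t$. If $t$ is vulnerable and directly attacked, then $S_t=\xi_t$. The squares in Lemma 4 therefore total
$$Q:=\sum_t\mathbb ES_t^2\ge\frac\tau2\sum_tp_t\xi_t^2 .\tag{12}$$
By Lemma 2, redundant pairs in clusters with more than $h$ nodes subtract at most
$$\sum_v\xi_v^2\,\mathbb E\big[|C_v|^2;\ |C_v|>h\big]\le\frac{3(2M)^5}h\sum_vp_v\xi_v^2 .\tag{13}$$

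Every other cluster is a tree. Suppose that such a cluster $C_t$ is infected, and root it at $t$. Let $b$ be the lowest common ancestor of its directly attacked nodes. The pivotal nodes form the path from $t$ to $b$. Redundant pairs exist only if $b$ is not directly attacked and exactly two of its children, $w_1$ and $w_2$, have directly attacked nodes in their subtrees.

In that case a redundant pair consists of one node from each subtree, pivotal for the infection of $w_i$ when the link $w_ib$ is removed. Every such pair is redundant. Let $S_{wb}$ be the value of $S_w$ with the link $wb$ removed. The amount subtracted for $t$ is then
$$2S_{w_1b}S_{w_2b}\le S_{w_1b}^2+S_{w_2b}^2 .$$

Fix neighbors $w,b$. Condition on the cluster $D$ of $w$ with the link $wb$ removed, together with the links and attacks inside $D$. This determines $S_{wb}$. Only outcomes with $D\ne\emptyset$ and $b\notin D$ contribute.

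Outside $D$, the conditioning says that each node is secure or has no live link to $D$, the link $wb$ being disregarded. These conditions involve disjoint sets of variables for different nodes. The outside nodes thus remain independent, and each node $x$ is vulnerable with probability at most $p_x$. The links and attacks outside $D$ are unaffected.

For a node $t$ to contribute $S_{wb}^2$, the node $b$ must be vulnerable and have two open paths that avoid $D$ and meet only at $b$. One ends at $t$, and the other ends at a directly attacked node. The conditional expected number of such $t$ is at most $\tau p_bZ(b)^2\le\varepsilon$.

Likewise, the conditional probability that $b$ is vulnerable and is joined outside $D$ to a directly attacked node is at most $\tau p_bZ(b)\le\varepsilon$. When this does not happen, $S_w=S_{wb}$. The total contribution of $(w,b)$ is therefore at most
$$\varepsilon\,\mathbb E[S_{wb}^2;\ b\notin D]\le\frac{\varepsilon}{1-\varepsilon}\,\mathbb ES_w^2 .$$
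Summing over $w$ and $b$ gives at most $2\Delta\varepsilon Q=Q/4$. With (12) and (13),
$$\frac1L\,\xi^T\big(\nabla^2_\theta\Lambda_W\big)\xi\ge\Big(\frac{3\tau}8-\frac{3(2M)^5}h\Big)\sum_vp_v\xi_v^2 ,$$
which is positive for $\xi\ne0$.

**Step 3: The effect of $B$.** In every subnetwork, $\Psi(c)-\sum_i\Psi(c_i)$ lies in $[0,\bar r]$, where $\bar r=L(1+\Delta/\tau)$. Removing the nodes of $B$ one at a time in (2) gives $\Lambda-\Lambda_W\le\bar r|B|$.

For a vulnerable $v\in W$, the quantities averaged in $r_v$ and $r_v^W$ agree unless the cluster of $v$ in $W$ contains a neighbor of $B$. There are at most $\Delta|B|$ such neighbors. At an NE, each has expected cluster size at most $2M$ in $W$. Hence
$$\sum_{v\in W}p_v|r_v-r_v^W|\le2M\Delta\bar r|B| .$$
Lemma 5 completes the proof. ∎

## Appendix E: Proof of Corollary 1

(a) In the configuration model with $m\ge n$ half-edges, the expected number of cycles of length $k\le g$ is at most $(\Delta m/(m-2k))^k\le(2\Delta)^k$ once $n\ge4g$. The probability that the graph is simple is bounded below by a positive constant depending only on $\Delta$ [24]. Conditioning on simplicity gives $\mathbb E\bar N_g=O(1)$. Since $N_g\le\bar N_g$, the first claim follows from Theorems 2 and 3. The second follows because $\Phi^\star/n\ge\min_{p\in\mathcal P}\min_{a\ge0}(a+p(a)\Psi(1))>0$.

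(b) Bounding the closing link of a cycle by $\beta_0$ gives $N_g(v)\le\beta_0\sum_{k=3}^g\Delta^{k-1}$. This is at most $\eta$ for small $\beta_0$. ∎

## Appendix F: Proof of Theorem 4

Since $p$ is continuous and not log-convex, there are $a_1,a_2$ with midpoint $\bar a$, and some $a_0>\bar a$, such that $p(a_0)^2>p(a_1)p(a_2)$. Set $d=1/p(a_0)$.

Let the two sides invest $a_1$ and $a_2$. Counting paths gives
$$\chi_v\le M:=\frac{1+d}{1-d^2p(a_1)p(a_2)} .$$
With $\lambda=(a_0-\bar a)/(2M)$, this profile costs at most $(a_0+\bar a)/2$ per agent.

Now consider a common investment $a$. If $a\ge a_0$, it costs at least $a_0$ per agent. If $a<a_0$, then $\mathbb E|C_v|$ is at least its value at $a_0$. At $a_0$, any fixed number of generations of the cluster of a vulnerable node converges in law to those of a Poisson branching process with mean one. That process has infinite expected size, so $\mathbb E|C_v|\to\infty$ by Fatou's lemma. For large $N$, every common investment therefore costs at least $a_0$ per agent.

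It remains to find an NE with a common investment. Under an outcome-based rule, conditioning on the state of $v$ shows that its cost is $a_v+\tilde r\,p(a_v)$ plus a term independent of $a_v$. When all other agents invest $a$, the coefficient $\tilde r$ is a polynomial in $p(a)$, and by symmetry it is the same for every agent. The best response is unique, bounded and continuous in $a$, so it has a fixed point. The theorem follows with $\kappa=a_0-\bar a$. ∎

## Appendix G: Proof of Theorem 5

For small $\epsilon>0$, let a fraction $w=(1+\epsilon)/2$ of the half-edges belong to nodes of degree 3. These nodes make up more than a quarter of the population. Set $\lambda=\epsilon^6$. We use the fact that the empirical distribution of neighborhoods of any fixed radius converges in probability to that of the associated branching process [25].

*Degree-based profiles.* If nodes of degree 3 invest at least $\log(1+\epsilon)$, the cost per agent is at least $\frac14\log(1+\epsilon)$. Otherwise, the loss is at least that obtained with vulnerability $1/(1+\epsilon)$ at these nodes and with all leaves secure. The limiting cluster is then a branching process with mean $2w/(1+\epsilon)=1$, so the loss per agent tends to infinity in probability.

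*A better profile.* A branch of the limiting tree is infinite with probability $z$, the positive root of $z=w(2z-z^2)$. Thus $z=2\epsilon/(1+\epsilon)$. For every $j$, a node with three neighbors in the 2-core has either a cycle within distance $j$ or three branches of depth $j$. With probability tending to one, there are therefore at most $(8\epsilon^3+o(1))n$ such nodes.

After these nodes are deleted, the remaining cycles are disjoint. There are $o(n)$ of them, since the number of cycles of any bounded length is $o(n)$. Delete one node from each. Deleting at most $n/k$ further nodes cuts the resulting forest into components with at most $k$ nodes. With $k=\lceil\epsilon^{-3}\rceil$, the set $U$ of deleted nodes has size at most $10\epsilon^3n$.

Let the nodes of $U$ invest $\log(18k)$, and let the others invest nothing. From a node of $U$, at most $9k$ further nodes of $U$ can be reached directly or through one component. Each is vulnerable with probability $1/(18k)$. Comparison with a branching process of mean $1/2$ shows that expected cluster sizes are $O(k)$. The cost per agent is thus
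$$O(\epsilon^3\log k+\lambda k)=O\big(\epsilon^3\log(1/\epsilon)\big).$$
By Corollary 1(a) and Markov's inequality, the worst NE satisfies the same bound with probability tending to one. The ratio of $\log(1+\epsilon)$ to $\epsilon^3\log(1/\epsilon)$ is unbounded as $\epsilon\to0$. ∎
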